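# First-Order State-Abstraction for Golog Programs with an Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite Golog program induces finitely many first-order state descriptions, even if it chooses its arguments among arbitrarily many objects. This is what lets an agent carry experience from one instance of a domain to another. We ask when such an abstraction exists, to any prescribed accuracy, against an opponent who does not see the agent's choices. For simultaneous choices we show that a domain closed under deleting objects admits abstractions exactly if it is monadically dependent. In that case a single finite game serves for all instances. For choices that may stay hidden over several steps, we show that a domain of bounded degree admits abstractions exactly if its subgraphs are hyperfinite. The positive result extends to every domain that excludes a minor, with no bound on the degree. Its proof translates strategies at random between instances that agree on finitely many first-order sentences.

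Keywords: Situation Calculus, Golog, Reinforcement Learning, Zero-Sum Games, Finite Model Theory

## 1 Introduction

The promise of first-order methods in reinforcement learning is that one finite table of values can serve for worlds of every size. Beck and Lakemeyer [5] realize this for finite Golog programs. From the program and the action theory they compute a partition of the situations into finitely many formulas, and they run Q-learning on these formulas. The partition depends neither on the number of objects nor on the unknown probabilities of the stochastic actions.

Their work grew out of a learning version of GTGolog, a language for two competing agents, in which arguments are chosen from explicit finite lists [11]. They removed the lists, but for a single agent. It is natural to want both an opponent and an unrestricted choice of arguments. The difficulty is that an agent whose choice is concealed has to randomize. His best move is a probability distribution over all objects, and first-order logic cannot quantify over distributions.

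In this paper we determine when this difficulty can be overcome. Roughly, the answer depends on how long a choice stays concealed.

If all choices are made openly and in turn, the construction of [5] works in every domain. If choices are simultaneous and are then revealed, approximate abstractions exist precisely when the domain is *monadically dependent*, that is, when no formula can encode all bipartite graphs in it (Theorem 4.5). Here we assume that the domain is closed under deleting objects. If choices may stay hidden, dependence is not enough. Among domains of bounded degree, abstractions exist precisely when the subgraphs are *hyperfinite*, that is, can be cut into small pieces by removing few edges (Theorem 6.4). They also exist in all planar domains and, more generally, whenever a minor is excluded (Corollary 6.2).

The three cases are really different. The domain of all graphs separates the first from the second, and the domain of all graphs of degree at most three separates the second from the third.

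Sections 2 and 3 introduce two-player programs and their abstractions. Section 4 treats simultaneous choices. Section 5 develops the translation of strategies, which Section 6 applies to hidden choices. Related work is discussed at the end.

## 2 The Situation Calculus and Two-Player Golog

We use basic action theories as in [5, 22]. A stochastic action has finitely many deterministic outcomes. Their probabilities are unknown, but depend only on which of finitely many known conditions holds. Rewards are given by a finite first-order case distinction.

The initial situation is completely specified and has finitely many objects, so we identify it with a finite relational structure. A *domain* $\mathcal C$ is a class of such structures over a finite signature. It is *hereditary* if it is closed under nonempty induced substructures. A program may mention further unary predicates, such as colours or goal marks. An *instance* is a member of $\mathcal C$ with an arbitrary interpretation of these predicates. All conditions that we impose on $\mathcal C$ concern the initial situation only.

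Player 1, the agent, maximizes the reward. Player 2, the opponent, minimizes it. Both know the instance. As in [5], programs are finite, and we work with their unfoldings.

**Definition 2.1**
A *program* is a finite tree with the following kinds of nodes:

- a leaf, carrying a reward in $[0,1]$;
- a test, which branches on a first-order formula about the instance and the variables bound so far;
- a chance node, carrying a label, at which nature selects a child;
- $\mathbf{pick}_i(x)$, at which player $i$ privately binds a new variable $x$ to any object;
- $\mathbf{show}_i(x)$, which sends player $i$ the object bound to $x$;
- $\mathbf{signal}_i(m)$, which sends player $i$ a fixed symbol $m$.

To unfold a finite Golog program, keep the picked arguments as variables. Along each branch the situation is then a fixed sequence of action terms. Regression turns preconditions, tests, probability conditions and reward cases into formulas about the initial situation. The accumulated reward is constant at each leaf, and we rescale it to $[0,1]$. A nondeterministic branching is coded by picks and equality tests. This needs two objects, but the finitely many instances with one object do not affect our questions.

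We write $\Delta$ for an assignment of outcome distributions to the labels of the chance nodes. A player's *view* is the sequence of that player's own picks and of the objects and symbols received. A *strategy* chooses picks at random as a function of the view. Thus a program $\delta$ and an instance $A$ define a finite zero-sum game with perfect recall. We denote its value by $\mathrm{val}_\Delta(\delta,A)$.

A *joint pick* $(\vec x\,\|\,\vec y)$ lets player 1 pick $\vec x$ and player 2 pick $\vec y$, and then shows both tuples to both players. Either tuple may be empty. A program is *public* if all its picks are joint picks and the result of every test and chance node is signalled to both players.

**Example 2.2**
In a blocks world with $n\ge1$ clear blocks, the agent lifts a clear block while the opponent glues one down. The agent gets reward 1 if the two blocks differ. The value is $1-1/n$, so no finite partition determines it exactly. However, an agent who randomizes over any $k$ distinct clear blocks loses at most $1/k$.

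## 3 First-Order Partitions

A *partition* is a finite set of exhaustive and mutually exclusive formulas, called its *cells*. We use two operations from [5]. The partition $P\otimes P'$ consists of all conjunctions of a cell of $P$ and a cell of $P'$. The partition $\mathfrak E_{\vec x}P$ consists of all conjunctions that contain, for each $\phi\in P$, either $\exists\vec x.\,\phi$ or $\neg\exists\vec x.\,\phi$.

**Definition 3.1**
An *$\epsilon$-abstraction* of $\delta$ over $\mathcal C$ is a partition into sentences such that any two instances $A,B$ in the same cell satisfy
$$|\mathrm{val}_\Delta(\delta,A)-\mathrm{val}_\Delta(\delta,B)|\le\epsilon\quad\text{for all }\Delta .$$

The *rank-$q$ type* of a tuple is the set of formulas of quantifier rank at most $q$ that it satisfies. We write $A\equiv_qB$ if $A$ and $B$ satisfy the same sentences of rank at most $q$. This relation has finitely many classes, each defined by a sentence. Hence an $\epsilon$-abstraction exists iff, for some $q$, the inequality above holds whenever $A\equiv_qB$. For Ehrenfeucht–Fraïssé games and the locality theorems of Gaifman and Hanf we refer to [18].

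The *Gaifman graph* of a structure joins two objects if they occur together in a tuple of some relation. We write $d$ for its distance and $N_r(K)$ for the set of objects within distance $r$ of $K$. If an induced substructure contains $N_r(K)$, then distances from $K$ up to $r$ are the same in the substructure as in the whole.

## 4 Partitions Induced by Public Programs

**Definition 4.1**
A domain is *(monadically) independent* if there is a formula $\phi(x,y)$, possibly with further unary predicates, with the following property. For every $n$ and $E\subseteq[n]^2$, some instance has objects $a_1,\dots,a_n,b_1,\dots,b_n$ such that $\phi(a_i,b_j)$ holds iff $(i,j)\in E$. Otherwise the domain is *dependent*.

Domains of bounded degree, planar domains and linear orders are dependent. A class of graphs closed under subgraphs is dependent iff it is nowhere dense [2]. We need two known facts.

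- **(F1)** In a dependent domain, for every formula $\phi(\vec x,\vec y)$ the set family $\{\{\vec a\mid A\models\phi(\vec a,\vec b)\}\mid \vec b\text{ in }A\}$ has VC dimension bounded independently of the instance $A$ [4, 25].
- **(F2)** For all $D$ and $\eta>0$ there is a $k$ as follows. For every family of VC dimension at most $D$ on a finite set and every distribution $\mu$, some list of $k$ points, with repetitions allowed, meets each set $F$ of the family with relative frequency within $\eta$ of $\mu(F)$ [27].

### 4.1 The Abstract Game

The idea is to replace a distribution over objects by a short list, as in Example 2.2. For a node $u$ of a public program, with bound variables $\vec z$, we define a partition $P_u(\vec z)$ from the leaves upwards. Shows and signals are suppressed.

- At a leaf, $P_u=\{true\}$.
- At a test $\vartheta$ with children $v,w$, $P_u=(\{\vartheta\}\otimes P_v)\cup(\{\neg\vartheta\}\otimes P_w)$.
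- At a chance node, $P_u$ is the $\otimes$-product of the partitions of the children.
- At a joint pick $(\vec x\,\|\,\vec y)$ with child $w$, we choose a list length $k=k_u$ and put
$$Q_u=\bigotimes_{i=1}^{k}P_w(\vec z,\vec x_i,\vec y),\qquad L_u=\mathfrak E_{\vec y}\,Q_u,\qquad P_u=\mathfrak E_{\vec x_1\dots\vec x_k}L_u .$$

The *abstract game* $\Gamma$ has the states $(u,\phi)$, where $\phi\in P_u$ is satisfied in some instance. Leaves keep their rewards. At a test, $\phi$ determines the next state. At a chance node the child is drawn according to $\Delta$, and $\phi$ determines its cell. A joint pick has three stages:

1. Player 1 selects a cell $\lambda\in L_u$ that $\phi$ asserts to be realized.
2. Player 2 selects a cell $\psi_1\wedge\dots\wedge\psi_k\in Q_u$ that $\lambda$ asserts to be realized.
3. The next state is $(w,\psi_i)$ for a uniformly random $i$.

This is a finite turn-based stochastic game. We write $V^\sharp$ for its value function.

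To execute the move $\lambda$ in an instance, the agent takes any list $\vec x_1,\dots,\vec x_k$ satisfying $\lambda$ and plays a uniformly random entry. The opponent's tuple is independent of the index of that entry. It determines her abstract move, which the agent can read off afterwards. So every execution in every instance is a play of $\Gamma$, with exactly the transition probabilities and rewards of $\Gamma$.

**Theorem 4.2**
Let $\mathcal C$ be dependent, $\delta$ public and $\epsilon>0$. The list lengths can be chosen such that, for all $\Delta$ and every instance $A$ with root cell $\phi$,
$$V^\sharp(\mathit{root},\phi)\le\mathrm{val}_\Delta(\delta,A)\le V^\sharp(\mathit{root},\phi)+\epsilon .$$
Every optimal strategy of player 1 in $\Gamma$ is $\epsilon$-optimal in every instance.

Proof. Let no branch have more than $h\ge1$ joint picks, and put $\eta=\epsilon/h$. At a joint pick $u$ with child $w$, consider the sets of tuples $\vec x$ defined by a disjunction of cells of $P_w$, with $\vec z,\vec y$ as parameters. There are finitely many disjunctions, so by (F1) this family has bounded VC dimension. Take $k_u$ from (F2). This choice does not involve $\Delta$.

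Since executions are plays of $\Gamma$, an optimal strategy of $\Gamma$ guarantees $V^\sharp$ in every instance. This gives the first inequality, and the last claim will follow from the second.

Let $V(u,\vec z)$ be the true value at $u$, and let $V^\sharp(u,\vec z)$ be the abstract value of the cell of $\vec z$. We show by induction that $V(u,\vec z)\le V^\sharp(u,\vec z)+j\eta$ if no branch from $u$ has more than $j$ joint picks. At leaves, tests and chance nodes the two functions obey the same recursion. At a joint pick, let $\mu$ be an optimal distribution for player 1. By induction,
$$\mathbb E_{\vec x\sim\mu}\,V^\sharp(w,\vec z,\vec x,\vec y)\ge V(u,\vec z)-(j-1)\eta\quad\text{for all }\vec y .$$
Every set $\{\vec x\mid V^\sharp(w,\vec z,\vec x,\vec y)>t\}$ belongs to the family above. Take the list given by (F2) and integrate over $t\in[0,1]$. This yields
$$\frac1k\sum_{i=1}^kV^\sharp(w,\vec z,\vec x_i,\vec y)\ge V(u,\vec z)-j\eta\quad\text{for all }\vec y .$$
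The cell of this list is a legal move in $\Gamma$, and every abstract reply to it is realized by some $\vec y$. Hence $V^\sharp(u,\vec z)\ge V(u,\vec z)-j\eta$. ■

Consequently, learning methods for finite games apply unchanged. For instance, minimax Q-learning may use one table and meet a new instance in every episode. It converges to the values of $\Gamma$ with probability one, provided that all entries are updated infinitely often and that the step sizes of each entry satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ [26].

### 4.2 Limitations in Independent Domains

We now show that without dependence every first-order partition fails. A *board* is a finite linearly ordered set with a binary relation $E$. Its value is that of the matrix game in which player 1 wins iff the two chosen elements are in $E$.

**Lemma 4.3**
For all $q$ and $\eta>0$ there are boards $M\equiv_qM'$ with values at least $1-\eta$ and at most $\eta$, respectively.

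Proof. Let $M(k,l)$ be $[k]^l$, ordered lexicographically, where $E$ relates two words iff they agree in some position. If either player plays uniformly, player 1 wins with probability $1-(1-1/k)^l$. So this is the value.

Linear orders with at least $2^q$ elements are $\equiv_q$-equivalent. Playing the Ehrenfeucht–Fraïssé game in each position separately gives $M(k,l)\equiv_qM(k',l)$ for $k,k'\ge2^q$. Take $k=2^q$, then $l$ large, and then $k'$ large. ■

It remains to embed these boards in instances so that the surrounding objects do not give away the difference.

**Lemma 4.4**
Let $\mathcal C$ be hereditary and independent. There is a public program with one joint pick, one test and no chance node that has no $\epsilon$-abstraction for any $\epsilon<1$.

Proof. Let $\phi(x,y)=Q_1z_1\dots Q_mz_m.\,\theta$ witness independence, with $\theta$ quantifier-free. Take new unary predicates $X,Y,Z_1,\dots,Z_m$. The program performs $(x\,\|\,y)$ and pays 1 if
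$$X(x)\wedge\big(Y(y)\supset Q_1z_1{\in}Z_1\dots Q_mz_m{\in}Z_m.\,\theta\big)$$
holds, and 0 otherwise.

For a board $N$, fix an instance $A_N$ with objects $a_i,b_i$ $(i\in N)$ on which $\phi$ defines the relation of $N$. Fix functions $f_j(x,y,z_1,\dots,z_{j-1})$ on $A_N$ that return, whenever possible, a witness for the $j$th quantifier if it is existential and a counterexample if it is universal. For a nonempty $M\subseteq N$ put
$$X=\{a_i\mid i\in M\},\quad Y=\{b_i\mid i\in M\},\quad Z_j=f_j(X,Y,Z_1,\dots,Z_{j-1}).$$
Let $A_N[M]$ be the substructure induced on the union of these sets, with the sets interpreting the new predicates. It is an instance, because $\mathcal C$ is hereditary.

By induction from the innermost quantifier outwards, restricting each $z_j$ to $Z_j$ does not change the truth of $\phi$ on $X\times Y$. Picks outside $X$ and $Y$ are dominated. So the value of the program in $A_N[M]$ is the value of the board $M$.

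Put $e=2^m$. After adding dummy arguments, each of the $m+2$ sets is the image of $M^e$ under a map $N^e\to A_N$ that does not depend on $M$. Call these maps *terms*. Given $q$ and $\eta$, take boards $M\equiv_{e(q+1)}M'$ from Lemma 4.3 and a board $M^*$ containing both.

Let $r\ge2$ bound the arities in the signature. Colour each subset of $N$ of size at most $re$ by the atomic facts of $A_N$, including equalities, that hold among the values of terms on that subset. Here elements of the subset are named by their position in the order. The number of colours is bounded independently of $N$.

The theorem of Nešetřil and Rödl [20] states that for all boards $M_0,M_1$ and any number of colours, there is a board in which every colouring of the copies of $M_0$ is constant inside some copy of $M_1$. Apply it once for each board $M_0$ of size at most $re$. We obtain an $N$ with a copy of $M^*$ in which the colour of a subset depends only on its isomorphism type. Regard $M$ and $M'$ as subsets of this copy.

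Duplicator now wins the $q$-round game on $A_N[M]$ and $A_N[M']$. She writes Spoiler's object as a term $t(\vec u)$, answers $\vec u$ by $\vec u\,'$ in $e$ rounds of the game on the boards, and plays $t(\vec u\,')$. The choice of the copy ensures that equalities and old relations are preserved. Membership in a new predicate means that $t(\vec u)=t_0(\vec v)$ for some $\vec v$, where $t_0$ is the term of that predicate. It is preserved because $e$ rounds are left.

Thus $A_N[M]\equiv_qA_N[M']$, while the values differ by at least $1-2\eta$. ■

Theorem 4.2 and Lemma 4.4 together give the first characterization.

**Theorem 4.5**
For a hereditary domain $\mathcal C$ the following are equivalent.

1. $\mathcal C$ is dependent.
2. Every public program has an $\epsilon$-abstraction over $\mathcal C$ for every $\epsilon>0$.
3. Every public program with a single joint pick has an $\epsilon$-abstraction over $\mathcal C$ for some $\epsilon<1$.

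## 5 Translating Strategies Between Instances

With hidden choices there is no backward induction over states, since the players do not know the state. We compare two equivalent instances $A$ and $B$ directly instead. The agent plays in $B$ by consulting a strategy for $A$ and translating objects back and forth. Unlike Duplicator in an Ehrenfeucht–Fraïssé game, he must do so without seeing all the objects that have been picked.

### 5.1 Translators

A *translator* $W$ from $A$ to $B$ is a randomized procedure with memory. On a request $\mathit{out}(a)$ with $a\in A$ it returns an object of $B$. On a request $\mathit{in}(b)$ with $b\in B$ it returns an object of $A$. Translators $W'$ from $B$ to $A$ are defined symmetrically.

Each translator gives rise to an interactive system, its *world*. The world $[W]$ stores a list of *entries* $b_1,b_2,\dots$ from $B$, and $[W']$ stores entries $a_1,a_2,\dots$ from $A$. Both accept the same commands:

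| command | in $[W]$ | in $[W']$ |
|---|---|---|
| $\mathit{pick}_1(a)$ | append $W.\mathit{out}(a)$ | append $a$ |
| $\mathit{pick}_2(b)$ | append $b$ | append $W'.\mathit{out}(b)$ |
| $\mathit{show}_1(j)$ | answer $W.\mathit{in}(b_j)$ | answer $a_j$ |
| $\mathit{show}_2(j)$ | answer $b_j$ | answer $W'.\mathit{in}(a_j)$ |

So in both worlds player 1 deals with objects of $A$ and player 2 with objects of $B$. For a parameter $h\ge1$, a world also reports the rank-$h$ type of its list, initially and after each command. A *tester* is a randomized procedure that adaptively issues at most $h$ commands.

**Definition 5.1**
Two systems are *$\epsilon$-close* if, for every tester, the transcripts have total variation distance at most $\epsilon$. We write $A\approx_{h,\epsilon}B$ if there are translators $W,W'$ whose worlds are $\epsilon$-close.

**Lemma 5.2**
Let $W,W'$ witness $A\approx_{h,\epsilon}B$.

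1. Let $\delta$ have tests of rank at most $h$ and at most $h$ picks and shows on each branch. If a strategy $\sigma$ guarantees player 1 the expected reward $v$ in $A$, then $\sigma$ played through $W$ guarantees $v-\epsilon$ in $B$. In particular, the two values differ by at most $\epsilon$, for every $\Delta$.
2. In $[W]$, with probability at least $1-\epsilon$, the following *agreement* holds throughout. The objects submitted by or shown to player 1 have the same rank-$h$ type in $A$ as the corresponding entries have in $B$.

Proof. Let $\tau$ be a strategy of player 2 in $B$. A tester can walk down $\delta$, taking picks from $\sigma$ and $\tau$, sampling chance nodes, passing on signals and shown objects, and reading tests off the reports. With $[W]$ this is the play in $B$ of $\sigma$, through $W$, against $\tau$. With $[W']$ it is the play in $A$ of $\sigma$ against $\tau$, through $W'$. The latter has expected reward at least $v$, so the former has at least $v-\epsilon$. The statement about values follows by exchanging the roles of $A$ and $B$.

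Agreement is a property of the transcript that always holds in $[W']$. This proves the second claim. ■

**Definition 5.3**
A structure is *over* a graph class $\mathcal G$ if its Gaifman graph is a subgraph of a member of $\mathcal G$. The class is *tame* if, for every signature and all $h$ and $\epsilon>0$, there is a $q$ such that $A\equiv_qB$ implies $A\approx_{h,\epsilon}B$ for all structures $A,B$ over $\mathcal G$.

We establish tameness by two reductions. The first removes a bounded number of objects.

**Lemma 5.4**
If deleting at most $k$ vertices takes each graph of $\mathcal G$ into a tame class $\mathcal G'$, then $\mathcal G$ is tame.

Proof. Let $A\equiv_{q+2k}B$ be over $\mathcal G$. Let Spoiler play the deletion set of $A$ and then that of $B$. Duplicator's answers give tuples with $(A,\vec a)\equiv_q(B,\vec b)$, each containing the deletion set of its structure.

Let $A^-$ consist of the objects outside $\vec a$. Give it one relation for each way of filling some, possibly none, but not all places of a relation of $A$ with components of $\vec a$. Define $B^-$ likewise. These structures are over $\mathcal G'$, and $A^-\equiv_qB^-$. If they are empty, then $A$ and $B$ are isomorphic and we are done. Otherwise $A^-\approx_{h,\epsilon}B^-$ for large $q$.

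Extend the translators by exchanging corresponding components of $\vec a$ and $\vec b$. The rank-$h$ type of a list is determined by its entries among the deleted objects and by the rank-$h$ type of the other entries in the smaller structure. The rule is the same for $A$ and $B$. So the two new worlds arise from the two old ones by the same processing of commands and answers, and they are $\epsilon$-close. ■

### 5.2 From Neighbourhoods to Whole Instances

The second reduction passes to neighbourhoods. It requires that the graphs can be cut up at random in such a way that any given neighbourhood probably stays intact.

**Definition 5.5**
A graph class $\mathcal G$ is *amenable* if for all $R$ and $\eta>0$ there is an $s$ as follows. Every subgraph $G$ of a member of $\mathcal G$ has a random partition of its vertices such that any two vertices of a part are at distance at most $s$ in $G$, and each ball $N_R(v)$ lies within one part with probability at least $1-\eta$.

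Let $\mathcal G[k,S]$ be the class of induced subgraphs $G[N_S(K)]$ with $G\in\mathcal G$ and $|K|\le k$.

**Lemma 5.6**
If $\mathcal G$ is amenable and $\mathcal G[k,S]$ is tame for all $k,S$, then $\mathcal G$ is tame.

Intuitively, nearby picks form a cluster, which is handled by its own translator between two neighbourhoods. A new cluster is sent to a random place in the other structure, so it misses the opponent's hidden picks. The random partition ensures that a player who meets a cluster late, at any of its members, treats it as he would have at the first member. Finally, the meaning of "nearby" is random, so no player can aim at the borderline.

Proof. Fix a signature, $h$ and $\epsilon$, and put $\eta=\epsilon/(18h^2)$.

*Parameters.* By Gaifman's theorem and the composition of types over disjoint unions, there are $\rho$ and $q_0$ with the following property.

> $(\ast)$ Let a list of at most $h$ objects be split into sublists at mutual distance greater than $2\rho+1$. Its rank-$h$ type is determined by the splitting, the $\equiv_{q_0}$-class of the structure, and the rank-$q_0$ type of each sublist in its own $\rho$-neighbourhood.

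Choose an integer $L\ge(h+1)^hh^2/\eta$. A *threshold* is one of the numbers $T=2^j(2\rho+1)$ with $0\le j<L$. Let $R=2^L(2\rho+1)$, take $s$ from Definition 5.5, and put $S=s+R$. Then $S\ge s+2T$ for every threshold. Choose $h'\ge h$ so large that rank-$h'$ types determine the local types in $(\ast)$ and all distances up to $S$, both between entries and to a marked set.

The *arena* of an object $p$ is the substructure on $N_S(p)$, with its *centre* $p$ marked by a new unary predicate. As $\mathcal G[1,S]$ is tame, there is a $q'$ such that $\equiv_{q'}$-equivalent arenas are $\approx_{h',\eta}$. The $\equiv_{q'}$-class of the arena is the *kind* of $p$. There are finitely many kinds, say $m$, and each is first-order definable.

*The core.* Let $A$ be over $\mathcal G$ and put $t=\lceil1/\eta\rceil$. Call a kind *frequent* with respect to a set $Z$ if it has $t$ occurrences at distance greater than $4S$ from $Z$ and from each other. Start with $Z=\emptyset$. While some kind occurs outside $Z$ and is not frequent, take a maximal set $Y$ of such scattered occurrences and replace $Z$ by $N_{4S}(Z\cup Y)$. By maximality, $Z$ now contains all occurrences of that kind. So the process stops after at most $m$ steps. Then $Z$ is a union of at most $mt$ balls of radius at most $4Sm$, and every kind occurring outside $Z$ is frequent.

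The *core arena* is the substructure on $N_S(Z)$ with $Z$ marked. It is over the tame class $\mathcal G[mt,4Sm+S]$.

Now let $B\equiv_qA$ be over $\mathcal G$. Transfer the centres of the balls to $B$ by the Ehrenfeucht–Fraïssé game, and let $Z'$ be the union of the corresponding balls. If $q\ge q_0$ is large enough in terms of the parameters above, then:

- the two core arenas are $\approx_{h',\eta}$;
- every kind that occurs outside $Z$ in $A$, or outside $Z'$ in $B$, is frequent in both structures.

If $Z$ is empty, the core is omitted in what follows.

*Atlases.* An *atlas* of $A$ is a random map $\alpha:A\setminus Z\to A\times B$, drawn as follows. Draw the random partition of $A$. In each part not contained in $Z$, fix an object $p\notin Z$, and choose $p'$ uniformly among $t$ scattered occurrences of its kind in $B$. Put $\alpha(a)=(p,p')$ for all $a\notin Z$ in that part. For fixed $a$, with $\alpha(a)=(p,p')$, we have:

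- **(A1)** $d(a,p)\le s$, $d(p',Z')>4S$, and the arenas of $p$ and $p'$ are $\approx_{h',\eta}$.
- **(A2)** For each $b\in B$, the probability that $d(p',b)\le2S$ is at most $\eta$.
- **(A3)** With probability at least $1-\eta$, $\alpha$ is constant on $N_R(a)\setminus Z$.

Atlases of $B$ are defined symmetrically.

*The router.* We define two intermediate systems. A *router* draws a threshold $T$ uniformly and distributes the commands over *clusters*. Each cluster has a pair of arenas, one in $A$ and one in $B$, and its own inner world for this pair. Initially there is only the core cluster. The *$i$-anchor* of any other cluster is the first object that player $i$ submits to it or is shown from it.

The command $\mathit{pick}_1(a)$ is routed by the first of these rules that applies:

1. If $d(a,Z)\le T$, send it to the core.
2. If some 1-anchor is within distance $T$ of $a$, send it to the cluster of the earliest such anchor.
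3. Draw a fresh atlas $\alpha$ of $A$, open a cluster with the arenas centred at $\alpha(a)$, and send it there.

The command $\mathit{pick}_2(b)$ is routed symmetrically. An object that lies outside the arena it is sent to is replaced by a fixed object of that arena. A show command goes to the cluster that holds the entry. The router computes its report from the inner reports by the rule $(\ast)$, as if the clusters were far apart, and gives a fixed answer if the rule does not apply.

Let $I_B$ be the system in which all inner worlds store objects of $B$, and $I_A$ the one in which all store objects of $A$. There are at most $h+1$ clusters. Exchange their inner worlds one at a time, regarding everything else as the tester. This shows that
$$I_A\text{ and }I_B\text{ are }(h+1)\eta\text{-close},\tag{5.1}$$
even if the router's random choices are added to the transcript.

We will use the following observation twice.

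> $(\ast\ast)$ In $I_B$, as long as a cluster opened by player 2 has no 1-anchor, no entry, routing decision or answer depends on its atlas. The same holds in $I_A$ with the players exchanged.

Indeed, the inner translator of such a cluster has not been called. Its entries were all submitted by player 2 and lie within $T$ of her anchor. By (A1) they lie in the arena together with their $\rho$-neighbourhoods, whatever the atlas is. So they are stored unchanged, and the local types used by the router are their local types in $B$.

*The translator.* The translator $W$ from $A$ to $B$ draws $T$ and keeps an inner translator for the core. For each further cluster it has met, it keeps an inner translator, the 1-anchor, and the object of $B$ that corresponded to this anchor. It routes $\mathit{out}(a)$ by rules 1–3. It routes $\mathit{in}(b)$ by the first of these rules that applies:

1. If $d(b,Z')\le T$, use the core.
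2. If $b$ is within distance $T$ of the object stored with some anchor, use the cluster of the earliest such anchor.
3. Draw a fresh atlas of $B$ and open a cluster with the arenas that it assigns to $b$.

Objects outside an arena are replaced as before. The translator $W'$ is symmetric. We claim that
$$[W]\text{ and }I_B\text{ are }8h^2\eta\text{-close}.\tag{5.2}$$
By symmetry the same then holds for $[W']$ and $I_A$. With (5.1) this proves the lemma, since $(16h^2+h+1)\eta\le\epsilon$.

*Bad events.* To prove (5.2), consider five events in a run of $I_B$.

**(B1)** *A distance between two entries, or from an entry to $Z'$, lies in $(T,2T]$.* Fix all randomness other than $T$, indexing atlases and inner coins by the number of the command that opens the cluster. The threshold affects the run only through the routing decisions, of which there are at most $(h+1)^h$ sequences. Each sequence determines the entries, and hence at most $h^2$ distances. Each distance lies in $(T,2T]$ for at most one threshold. So the probability is at most $(h+1)^hh^2/L\le\eta$.

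**(B2)** *Agreement fails in some inner world.* By Lemma 5.2 the probability is at most $(h+1)\eta$.

**(B3)** *Player 1 opens a cluster whose centre in $B$ is within $2S$ of an existing entry.* The atlas is fresh, so by (A2) the probability is at most $h^2\eta$.

**(B4)** *Player 2 picks an object within $2S$ of the centre in $B$ of an existing non-core cluster without a 2-anchor.* Such a cluster was opened by player 1. In $I_A$ this event has probability at most $h^2\eta$, by $(\ast\ast)$ and (A2). It is determined by the transcript and the router's choices. By (5.1), its probability in $I_B$ is at most $(h^2+h+1)\eta$.

**(B5)** *Player 2 opens a cluster at $b$ whose atlas is not constant on $N_R(b)\setminus Z'$.* By (A3) the probability is at most $h\eta$.

The sum is at most $(2h^2+3h+3)\eta\le8h^2\eta$.

*The invariant.* Suppose that no bad event occurs. We show by induction over the commands:

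> An entry is in the core cluster iff it is within $T$ of $Z'$. Two other entries are in the same cluster iff they are within $T$ of each other. The first entry of a non-core cluster is within $s$ of its centre.

In particular, all entries of a non-core cluster are within $s+T$ of its centre. Because (B1) does not occur, being within $T$ is a transitive relation on entries. For the same reason, an entry farther than $T$ from $Z'$ is farther than $T$ from every entry that is within $T$ of $Z'$. It therefore suffices to check the following cases.

- $\mathit{pick}_2(b)$ goes to the core or to an existing cluster. Then $b$ is within $T$ of $Z'$, or of the 2-anchor, which is an entry of that cluster. So $b$ lies in the arena and is stored unchanged, as required.
- $\mathit{pick}_2(b)$ opens a cluster. Then $b$ is within $s$ of its centre and farther than $T$ from $Z'$. By transitivity it is farther than $T$ from all entries of clusters with a 2-anchor. The same holds for the other clusters because (B4) does not occur.
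- $\mathit{pick}_1(a)$ goes to the core. Then $d(a,Z)\le T$, and by agreement the new entry is within $T$ of $Z'$.
- $\mathit{pick}_1(a)$ goes to an existing cluster, with 1-anchor $a_0$ and corresponding entry $b_0$. By agreement $a_0$ is within $s+T$ of the centre in $A$, so the arena contains $N_T(a_0)$. By agreement again, the new entry is within $T$ of $b_0$.
- $\mathit{pick}_1(a)$ opens a cluster. By (A1) and agreement the new entry is within $s$ of the centre in $B$. By (A1) and the absence of (B3), it is farther than $T$ from $Z'$ and from all earlier entries.

This proves the invariant. Different clusters are thus more than $2\rho+1$ apart, and the $\rho$-neighbourhoods of their entries lie in their arenas. Hence the router reports the true type of the list in $B$.

*The coupling.* By $(\ast\ast)$ we may postpone drawing the atlas of a cluster opened by player 2 until it receives a 1-anchor, or until the run ends. Run $[W]$ alongside $I_B$, with the same tester and threshold. As long as the two route alike, give them the same atlases and inner coins. This is a valid coupling, because each draw is fresh when $W$ asks for it.

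Suppose again that no bad event occurs. Picks of player 1 are routed by identical rules. Picks of player 2 are stored unchanged in both systems. Consider $\mathit{show}_1$ of an entry $b$. If its cluster is the core or has a 1-anchor, the invariant shows that $W$ selects that cluster. Otherwise player 2 opened the cluster at some $b'$ with $d(b,b')\le T$, and $W$ applies its third rule. Both systems now draw the atlas. Since (B5) does not occur, it assigns the same arenas to $b$ and $b'$. Both then make the first call to the same inner translator.

So the two systems have the same entries, answers and reports throughout. This proves (5.2). ■

## 6 Partitions for Programs with Hidden Choices

### 6.1 Domains that Exclude a Topological Minor

A class *excludes a topological minor* if, for some $w$, no member contains a subdivision of the complete graph on $w$ vertices. This covers classes of bounded degree as well as classes that exclude a minor. We alternate Lemmas 5.4 and 5.6. The radii grow from round to round in a way that we do not control, so termination needs an argument.

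**Theorem 6.1**
Every amenable class $\mathcal G$ that excludes a topological minor is tame.

Proof. Suppose that $\mathcal G$ is not tame. We construct numbers $k_i,S_i$ for $i\ge1$. Given these up to $i=n$, a *play of length $n$* on a graph $G\in\mathcal G$ starts with $X_0=V(G)$ and $D_0=\emptyset$. Round $i$ proceeds as follows.

1. Choose $K_i\subseteq X_{i-1}\setminus D_{i-1}$ with $|K_i|\le k_i$. Let $X_i$ be its $S_i$-neighbourhood in $G[X_{i-1}\setminus D_{i-1}]$.
2. Obtain $D_i$ from $D_{i-1}\cup K_i$ by adding, for each pair of distinct vertices of $D_{i-1}$, one path of $G$ between them of length at most $i$ whose interior avoids $D_{i-1}$, if there is one.

Let $\mathcal G_n$ be the class of graphs $G[X_n\setminus D_n]$ arising from plays of length $n$. It is amenable, and $\mathcal G_0=\mathcal G$. If $\mathcal G_{n-1}$ is not tame, Lemma 5.6 gives $k_n,S_n$ for which the class of the graphs $G[X_n]$ is not tame. The size of $D_n$ is bounded in terms of $k_1,\dots,k_n$. By Lemma 5.4, $\mathcal G_n$ is not tame either. In particular, it has a nonempty member.

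So for every $n$ we can fix a play of length $n$ and a vertex $x_n\in X_n\setminus D_n$. For $j\le n$, fix a path $P^n_j$ in $G[X_j]$ from $x_n$ to $K_j$, of length at most $S_j$. The *age* of a vertex is the least $i$ such that it lies in $D_i$, and is $n+1$ if there is none. All vertices of $P_j^n$ have age at least $j$. Its first vertex has age $n+1$ and its last has age $j$.

By a diagonal argument, pass to a subsequence of the plays along which, for every $j$, the length of $P^n_j$ is eventually constant and the age at each position is either eventually constant or tends to infinity. Let $y^n_j$ be the vertex at the first position whose age is eventually constant. This limiting age is at least $j$. Hence, for any $w$, we can choose $w$ indices $j$ with distinct limiting ages. Let $i_0$ exceed these ages and the corresponding numbers $2S_j$.

Take $n$ large in the subsequence. The $w$ vertices $y^n_j$ are distinct and lie in $D_{i_0}$. The initial segments of their paths all start at $x_n$. So any two of them are joined by a path of length at most $i_0$ whose inner vertices have age greater than $i_0+w^2$. Therefore every round $i$ with $i_0<i\le i_0+w^2$ adds a path between these two with interior in $D_i\setminus D_{i-1}$. Using a different round for each pair, we obtain a subdivided complete graph on $w$ vertices. As $w$ was arbitrary, this is a contradiction. ■

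Two known results supply amenable classes.

- A class that excludes a minor is amenable. This is the padded decomposition theorem [17, 1].
- A class is *hyperfinite* if for each $c>0$ there is an $s$ such that every member splits into components of size at most $s$ after deleting at most a fraction $c$ of its edges. Suppose that such a class is closed under subgraphs. By [23, Theorem 1.6] (see also [10]), for each $\eta>0$ every member has a random vertex set that contains each vertex with probability at most $\eta$ and whose deletion leaves components of size bounded in terms of $\eta$. When the degree is bounded, a union bound over $N_R(v)$ shows that the class is amenable.

Theorem 6.1 and Lemma 5.2 now give the following.

**Corollary 6.2**
Suppose that the Gaifman graphs of $\mathcal C$ exclude a minor, or have bounded degree and a hyperfinite class of subgraphs. Then every program has an $\epsilon$-abstraction over $\mathcal C$ for every $\epsilon>0$. Its cells can be chosen such that every strategy for one instance of a cell translates to any other instance of that cell, losing at most $\epsilon$ of its guarantee. The translation does not depend on $\Delta$.

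It is thus enough to learn on finitely many instances, one from each cell. This applies to the blocks world and the logistics domain of [5], whose Gaifman graphs are forests. It still applies if the cities are connected by a planar road map.

### 6.2 Limitations in the Presence of Expansion

The obstacle to abstraction is a game in which the agent can hide well only by spreading his choice over a set with a small boundary.

**Lemma 6.3**
Suppose that the Gaifman graphs of $\mathcal C$ have degree at most $\kappa$ and that their subgraphs do not form a hyperfinite class. Then some program has no $\epsilon$-abstraction over $\mathcal C$ for some $\epsilon>0$.

Proof. There is a $c>0$ such that, for every $s$, some member of $\mathcal C$ has a nonempty set $U$ of objects with the following property:

> $(\dagger)$ Every nonempty $F\subseteq U$ with $|F|\le s$ has more than $c|F|$ edges to $U\setminus F$.

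Otherwise, repeatedly splitting off sets that violate $(\dagger)$ would show that the subgraphs are hyperfinite. Note that $(\dagger)$ implies $|U|>s$ and $c<\kappa$.

*The program.* Mark $U$ by a unary predicate. Colour the objects with $\kappa^2+1$ colours so that distinct objects within distance two differ in colour. There are $\nu=\binom{\kappa^2+1}{2}$ pairs $e$ of colours. The edges inside $U$ whose ends have the colours $e$ form a matching. Let $g_e:U\to U$ exchange matched objects and fix the others. Each $g_e$ is first-order definable. Let $Y$ be one more unary predicate.

The agent privately picks $x$ and, for each $e$, an object $y_e$. He gets reward 0 unless $x\in Y\cap U$ and $y_e=g_e(x)$ for all $e$. Otherwise nature draws $e$ uniformly and signals it to the opponent. A hidden fair coin decides whether she is shown $x$ or $y_e$. She guesses the coin, and the agent gets reward 1 iff she is wrong.

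If $Y\cap U$ is empty, the value is 0. Otherwise the agent gains nothing from illegal picks, so his strategy is a distribution $\mu$ on $Y\cap U$. Against the best guess he obtains
$$\frac1{2\nu}\sum_e\sum_{v\in U}\min\{\mu(v),\mu(g_e(v))\}=\frac12-\frac{\partial\mu}{2\nu},\qquad \partial\mu=\sum_{uv}|\mu(u)-\mu(v)|,$$
where the last sum is over the edges inside $U$.

If $|Y|\le s$, we apply $(\dagger)$ to the level sets of $\mu$ and get $\partial\mu\ge c\int_0^1|\{v\mid\mu(v)>t\}|\,dt=c$. If $Y$ omits at most $w<s$ objects, the uniform distribution on $Y\cap U$ has $\partial\mu\le\kappa w/(s-w)$. So the values in these two cases differ by at least
$$\frac1{2\nu}\Big(c-\frac{\kappa w}{s-w}\Big).\tag{6.1}$$

*The two instances.* Fix $q$. By Hanf's theorem there are $r$ and $t$ such that two structures of degree at most $\kappa$ are $\equiv_q$-equivalent whenever each isomorphism type of centred $r$-ball occurs equally often in both, or at least $t$ times in both. Let $m$ be the number of these types in the signature that includes $Y$. Let $\beta$ bound the size of a ball of radius $2r$.

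Take a structure as above, with $Y$ still undetermined. Call a ball type without $Y$ *common* if it has at least $mt\beta$ centres. For each common type and each way of placing $Y$ on it, choose $t$ centres of that type. At most $mt$ centres are needed in total, so they can be chosen greedily at mutual distance greater than $2r$. Fix $Y$ on their balls in the prescribed way. Then fix $Y$ arbitrarily on the still undetermined objects in all balls whose type is not common.

We have fixed at most $w=mt\beta+m^2t\beta^2$ objects, a number independent of $s$. In every completion of $Y$, each expansion of a common type occurs at least $t$ times. Each expansion of any other type occurs a number of times that is already determined. Hence all completions are $\equiv_q$-equivalent.

Put none of the remaining objects into $Y$, or put all of them. In the first case $|Y|\le w$. In the second, $Y$ omits at most $w$ objects. For large $s$, (6.1) is at least $c/(4\nu)$, and this bound does not depend on $q$. ■

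Corollary 6.2 and Lemma 6.3 together give the second characterization.

**Theorem 6.4**
For a domain $\mathcal C$ of bounded degree the following are equivalent.

1. The subgraphs of the Gaifman graphs of $\mathcal C$ form a hyperfinite class.
2. Every program has an $\epsilon$-abstraction over $\mathcal C$ for every $\epsilon>0$.

## 7 Related Work

First-order state descriptions obtained by regression go back to symbolic dynamic programming [6]. Finzi and Lukasiewicz use them for learning in GTGolog [11], and they also study game-theoretic Golog under partial observability [12]. The closest work is that of Beck and Lakemeyer [5], whose operators we use in Section 4. Our results differ from [5, 11] in three ways:

- Both players choose among all objects, and their choices may be concealed.
- The abstractions are approximate, which by Example 2.2 is unavoidable.
- We prove converses, which apply to every first-order partition, however it is constructed.

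Ishibashi, Abe and Iwasaki [16] bound the loss from merging states of a given Markov game whose minimax values are close. We ask whether such a merging can be defined in first-order logic uniformly over all instances. Values of logically defined games of imperfect information also appear in the equilibrium semantics of Sevenster and Sandu [24].

Matrix games have near-optimal strategies of logarithmic support [19]. It is known that bounded VC dimension reduces this to constant support; see [14, 3] for games of bounded combinatorial dimension. Theorem 4.2 rests on that idea. What it adds is one finite game for all stages, instances and probabilities. Passing to a Ramsey-homogeneous substructure, as in Lemma 4.4, is a familiar method for hereditary classes [7].

Amenability in the sense of Definition 5.5 is a form of Property A. Its connection with hyperfiniteness is due to Romero, Wrochna and Živný [23] and to Elek [10]. The former compare optimal values of constraint problems by means of random maps between structures. Those maps are not exposed to an adaptive adversary, whereas our translators are. Newman and Sohler [21] show that hyperfinite graphs of the same size with similar frequencies of neighbourhoods are close in edit distance. This does not suffice here, since first-order sentences do not control frequencies and a player may concentrate on the edited part.

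Definition 5.1 and the exchange argument for (5.1) follow the simulation paradigm of cryptography [8]. The alternation in Theorem 6.1 is modelled on the splitter game [13] and the Baker game [9]. Its termination is a finite counterpart of the superstability of graphs without large subdivided cliques [15]. To our knowledge, Theorems 4.5 and 6.4 and Corollary 6.2 are new.

## 8 Conclusions

For a single agent, the existence of a finite first-order abstraction follows from the finiteness of the program. Against an opponent it becomes a property of the domain. Under simultaneous choices the property is monadic dependence, for hereditary domains, and the agent can then learn in one finite game. Under hidden choices it is hyperfiniteness of the subgraphs, for domains of bounded degree, and the agent can then learn on finitely many instances and translate the result. The same translation is available in every domain that excludes a minor.

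Our theorems are about existence. The partitions of Section 4 grow exponentially with every pick, and Theorem 6.1 gives no explicit bound on the quantifier rank. For hidden choices in domains of unbounded degree we have a sufficient condition only. It remains open whether amenability is the exact condition for all classes of graphs that are closed under subgraphs.
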